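\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Din}{\Delta^{\circ}}
\newcommand{\DQ}{\Delta_{\mathbb{Q}}}
\newcommand{\Dtwo}{\Delta^{(2)}}
\newcommand{\hth}{\hat\theta}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dir}{\operatorname{Dir}}
\newcommand{\KL}{d_{KL}}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{\large Existence and Limits of Appropriate Losses\\ for Epistemic Uncertainty Quantification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A second-order learner predicts a distribution over class probabilities, whose spread is meant to express its epistemic uncertainty. Bengs, H\"ullermeier and Waegeman call a loss for such a learner \emph{appropriate} if the expected uncertainty of its empirical minimiser decreases with the sample size $N$ and the minimiser concentrates on the ground truth. They ruled out particular losses and asked whether any loss is appropriate. We answer this question for $K$ classes of positive probability. No real-valued loss that is lower semicontinuous at the Dirac measures is appropriate. Nevertheless, appropriate losses exist, and they can be smooth in the parameters of a Dirichlet prediction. Our main result determines the attainable rates: an appropriate loss can make the expected uncertainty decay like $N^{-\gamma}$ if and only if $\gamma<(K-1)/2$. In particular, the Bayesian rate $1/N$ can be attained with four or more classes, while with two or three classes no loss, however irregular, attains it monotonically.
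\end{abstract}

\section{Introduction}

A prediction can be uncertain because the outcome is random, or because the learner has seen too little data to know the distribution of the outcome. These two sources are called \emph{aleatoric} and \emph{epistemic} \citep{hw21}. An ordinary probabilistic classifier describes the first. To describe the second as well, evidential methods let the learner output a distribution over probability vectors, usually a Dirichlet distribution, and train it by minimising a loss on the observed labels \citep{sensoy18,malinin18,charpentier20}.

\citet{bengs22} proposed a minimal test for this approach. When more and more labels are drawn from a fixed distribution, the reported uncertainty should decrease in expectation, and the prediction should converge to the Dirac measure at that distribution. They showed that averaging a convex first-order loss fails the test. They also gave negative results for the entropy-regularised version in two ranges of the regularisation parameter. Their paper ends with the problem of either finding a loss that passes the test or proving that there is none.

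Later work has strengthened the criticism. \citet{shen24} computed the population minimiser of the reverse-KL objectives for every regularisation parameter, and showed that it is a fixed distribution that does not depend on the sample size. \citet{juergens24} extended the result on averaged losses to exponential families and universal approximators, and proposed the sampling distribution of the first-order estimator as a reference. Related defects in regression were found by \citet{meinert23}. All of these results concern specific families of losses. The closest work on general losses is that of \citet{bengs23}, who exclude proper second-order scoring rules under structural conditions on the loss. Propriety, however, is a different requirement, in which the sample size plays no role. Positive results are known when several labels of one instance can be scored jointly \citep{johnson24,ahdritz25}, which changes the form of the loss. To our knowledge, the original problem has remained open.

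In this paper, we solve it. We first explain why the answer is not obviously negative: a loss minimiser sees only relative frequencies, but their denominators carry information about the sample size (Section~\ref{sec:learning}). We then extend the negative results of \citet{bengs22} to all real-valued losses that are lower semicontinuous at the Dirac measures, construct appropriate losses outside this class, and determine exactly which polynomial rates of decay are possible (Section~\ref{sec:results}). The proofs are given in the appendix.

\section{Setting and Notation}

We work in the setting in which the problem was posed, namely learning without an instance space. The labels $y^{(1)},y^{(2)},\ldots$ are drawn independently from a distribution $\theta^*$ on $\cY=\{y_1,\ldots,y_K\}$, where $K\ge2$. We put $d=K-1$. The probability simplex is denoted by $\Delta$, its relative interior by $\Din$, its rational points by $\DQ$, and its vertices by $\mathbf e_1,\ldots,\mathbf e_K$. The relative frequencies of the first $N$ labels form the vector $\hth_N\in\DQ$. We write $a_N\asymp b_N$ if $a_N/b_N$ stays between two positive constants.

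\subsection{Level-2 Losses}

Let $\Dtwo$ be the set of probability measures on $\Delta$, with the weak topology. A \emph{level-2 loss} is a function $L_2:\Dtwo\times\cY\to[0,\infty]$ such that at least one $Q$ has finite loss for all labels. Infinite values allow for KL penalties, and for restricting the predictions to a parametric family. With the convention $0\cdot\infty=0$, put
\[
R(Q,\theta)=\sum_{k=1}^K\theta_k\,L_2(Q,y_k),
\qquad\text{so that}\qquad
\frac1N\sum_{n=1}^NL_2\big(Q,y^{(n)}\big)=R(Q,\hth_N).
\]
A \emph{choice of minimisers} is a map $x\mapsto Q_x$ on $\DQ$ such that $Q_x$ minimises $R(\cdot,x)$. The learner then predicts $Q^{(N)}=Q_{\hth_N}$. Thus ties are broken without looking at $N$. Some convention of this kind is needed, since otherwise a constant loss could be said to produce the Bayesian posterior. The losses we construct have no ties.

\subsection{Measuring Uncertainty}

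An \emph{uncertainty measure} is a continuous function $U:\Dtwo\to[0,\infty)$ that vanishes exactly on the Dirac measures. Since $\Dtwo$ is compact, $U$ is bounded. Examples are the variance $\sum_k\operatorname{Var}_Q(\theta_k)$ and the mutual information between $\theta\sim Q$ and a label drawn from $\theta$. Differential entropy, which equals $-\infty$ at Dirac measures, is treated separately in Appendix~\ref{app:entropy}.

We fix an arbitrary uncertainty measure and study the expected uncertainty
\[
\cU_N(\theta^*)=\E_{\theta^*}\,U\big(Q^{(N)}\big).
\]
If we put $u(x)=U(Q_x)$, this is a Bernstein polynomial:
\begin{equation}\label{eq:bernstein}
\cU_N=B_Nu,\qquad\text{where}\quad B_Nf(\theta)=\E_\theta f(\hth_N).
\end{equation}
For $\theta^*\in\Din$, the expected variance and mutual information of a Dirichlet posterior are of order $1/N$. The reference distribution of \citet{juergens24}, which is here the law of $\hth_N$, has variance $(1-\|\theta^*\|_2^2)/N$. We therefore call $1/N$ the \emph{Bayesian rate}.

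\section{Learning Level-2 Predictors}\label{sec:learning}

\subsection{Averaged and Bayesian Losses}

The losses analysed by \citet{bengs22} have the form
\begin{equation}\label{eq:bayes}
L_2(Q,y)=\E_{\theta\sim Q}\,L_1(\theta,y)+\lambda\,\KL(Q,Q_0),
\end{equation}
with a first-order loss $L_1\ge0$, a prior $Q_0$ and a weight $\lambda\ge0$. For $\lambda=0$ and convex $L_1$, a Dirac measure is optimal from the first observation on. For $\lambda>0$, the penalty is paid once per observation, so its influence never fades. Generalised Bayesian inference \citep{bissiri16} pays it once per sample, which amounts to a weight $\lambda/N$ and hence to a loss that is told the sample size.

It is tempting to conclude that every loss must fail in one of these two ways, because the minimiser depends on the data only through $\hth_N$.

\subsection{Reading the Sample Size off the Frequencies}

This conclusion overlooks that $\hth_N$ is rational. A frequency of $501/1000$ cannot come from fewer than a thousand observations. Let $q(x)$ be the least common denominator of the coordinates of $x$, and consider the rule
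\begin{equation}\label{eq:naive}
Q_x=\dir\big(\one+q(x)\,x\big).
\end{equation}
It returns the exact posterior under the uniform prior whenever the class counts are coprime. For a coin, this happens for a proportion $6/\pi^2$ of all sample sizes \citep{cff19}. Moreover, \eqref{eq:naive} is the unique minimiser of a fixed loss (Lemma~\ref{lem:loss}), and it converges to $\delta_{\theta^*}$ in probability for $\theta^*\in\Din$.

What fails is monotonicity. Take a fair coin. If $N$ is an odd prime, the counts are coprime unless one of them is zero, and the expected variance is $O(1/N)$. One observation later, the frequency equals $1/2$ with probability of order $N^{-1/2}$, and the learner then behaves as if it had seen two labels. So the expected variance jumps up to order at least $N^{-1/2}$.

\subsection{Discussion}

By \eqref{eq:bernstein}, we are looking for a positive function on the rationals whose Bernstein polynomials decrease to zero. Convex functions have decreasing Bernstein polynomials \citep{temple54,arama57}, but in the interior these converge to the function itself. Functions of Thomae type, such as the one behind \eqref{eq:naive}, give the right limit but can oscillate with the divisors of $N$. (Bernstein polynomials of discontinuous functions were studied by \citealp{herzog46}.)

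The only values that can be used to correct step $N$ without affecting earlier steps are those at frequencies with denominator exactly $N$. Each such correction reappears at all multiples of $N$. The question is whether these corrections can be kept smaller than the uncertainty itself. We shall see that the threshold is $N^{-d/2}$, the order of the probability of a single typical frequency vector.

\section{Formal Results}\label{sec:results}

The following is Definition~1 of \citet{bengs22}, with the range of the ground truth and the treatment of ties made explicit.

\begin{definition}\label{def:appropriate}
A level-2 loss is \emph{appropriate} if a choice of minimisers exists, and every such choice satisfies the following for every $\theta^*\in\Din$.
\begin{itemize}
\item[(A1)] The sequence $(\cU_N(\theta^*))_{N\ge1}$ is non-increasing and not constant.
\item[(A2)] $Q^{(N)}\to\delta_{\theta^*}$ in probability.
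\end{itemize}
\end{definition}

The restriction to $\Din$ says that every class can occur. Some restriction is necessary for the problem to have content: if $\theta^*$ is a vertex, then $\hth_N$ never changes, and (A1) fails for every loss. For a coin, the two vertices are the only cases excluded.

\paragraph{Semicontinuous Losses.}
Our first result makes no assumption on the form of the loss. It shows that consistency alone removes any incentive to report uncertainty (see Appendix~\ref{app:lsc}).

\begin{theorem}\label{thm:lsc}
Fix a level-2 loss and a choice of minimisers.
\begin{itemize}
\item[(a)] If (A2) holds at $\theta^*\in\Din$ and each $L_2(\cdot,y)$ is lower semicontinuous at $\delta_{\theta^*}$, then $\delta_{\theta^*}$ minimises $R(\cdot,\theta^*)$.
\item[(b)] Suppose that $L_2$ is real-valued and lower semicontinuous at every Dirac measure. If (A2) holds on a dense subset of $\Delta$, then $\delta_{\hth_N}$ is an empirical loss minimiser for every sample. Consequently, no such loss is appropriate.
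\end{itemize}
\end{theorem}

Part (b) applies to \eqref{eq:bayes} with $\lambda=0$ and any bounded lower semicontinuous $L_1$, convex or not. It also applies to every loss that is a continuous function of finitely many moments of $Q$.

Part (a) covers \eqref{eq:bayes} for every $\lambda>0$, every measurable $L_1\ge0$ and every prior. Indeed, if $\theta^*\in\Din$ is not an atom of $Q_0$, then $\KL(Q,Q_0)\to\infty$ as $Q\to\delta_{\theta^*}$, by lower semicontinuity of the divergence. The loss is therefore infinite and lower semicontinuous at $\delta_{\theta^*}$, and (A2) fails there. This argument also avoids assigning entropy zero to a Dirac measure, a step in the original proofs criticised by \citet{shen24}.

\paragraph{Arbitrary Losses.}
We now drop all regularity assumptions. Monotonicity by itself limits how fast the uncertainty can decay (see Appendix~\ref{app:barrier}).

\begin{theorem}\label{thm:barrier}
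Fix any level-2 loss and a choice of minimisers such that $\cU_N(\theta^*)$ is non-increasing in $N$ for all $\theta^*\in\Din$. Let $S_0=\{x\in\Din\cap\DQ:U(Q_x)>0\}$, and let $S$ be its closure in $\Din$.
\begin{itemize}
\item[(a)] For every $\theta^*\in S_0$, we have $\inf_NN^{d/2}\,\cU_N(\theta^*)>0$.
\item[(b)] For every $\theta^*$ in a dense $G_\delta$ subset of $S$, we have $\sup_NN^{d/2}\,\cU_N(\theta^*)=\infty$.
\end{itemize}
\end{theorem}

For a learner with Dirichlet predictions, $S$ is all of $\Din$. The next theorem shows that appropriate losses exist, and that every polynomial rate slower than $N^{-d/2}$ occurs (see Appendix~\ref{app:existence}).

\begin{theorem}\label{thm:existence}
For every $K\ge2$, every uncertainty measure $U$ and every $0<\gamma<d/2$, there is an appropriate loss $L_2:\Dtwo\times\cY\to[0,3]$ with the following properties.
\begin{itemize}
\item[(a)] On every sample, the empirical loss minimiser is unique and is a Dirichlet distribution.
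\item[(b)] The functions $\alpha\mapsto L_2(\dir(\alpha),y)$ are $C^\infty$ on $(0,\infty)^K$.
\item[(c)] For every $\theta^*\in\Din$, the sequence $\cU_N(\theta^*)$ is strictly decreasing, and $\cU_N(\theta^*)\asymp N^{-\gamma}$.
\end{itemize}
\end{theorem}

Here and below, the constants in $\asymp$ may depend on $\theta^*$. Together, the two theorems give our main result.

\begin{corollary}\label{cor:main}
Let $\gamma>0$. An appropriate loss with $\cU_N(\theta^*)\asymp N^{-\gamma}$ for all $\theta^*\in\Din$ exists if and only if
\[
\gamma<\frac{K-1}{2}.
\]
In particular, an appropriate loss with the Bayesian rate exists if and only if $K\ge4$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:existence} gives sufficiency. Let $\gamma\ge d/2$. If $S_0$ is non-empty, Theorem~\ref{thm:barrier}(b) excludes the rate. If $S_0$ is empty, uncertainty is reported only on samples in which a class is missing, so $\cU_N(\theta^*)$ decays exponentially.
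\end{proof}

\paragraph{Individual Samples.}
The corollary concerns expectations. For a Bayesian posterior more is true: $N$ times its variance converges in probability to a positive constant. No loss has this property, for any $K$, even at a single ground truth and even without (A1) (see Appendix~\ref{app:samples}).

\begin{theorem}\label{thm:samples}
Fix any level-2 loss, a choice of minimisers, $\theta^*\in\Din$ and $c,\gamma>0$. Let $p_N$ be the probability that $N^\gamma U(Q^{(N)})/c$ lies outside the interval $(2^{-\gamma/2},2^{\gamma/2})$. Then $p_N+p_{2N}\ge2^{1-K}$ for every $N$.
\end{theorem}

\paragraph{Discussion.}
Theorems~\ref{thm:lsc} and~\ref{thm:existence} are compatible because the Dirac measures lie outside the Dirichlet parameter space. Smoothness in $\alpha$ says nothing about the behaviour of the loss there. Hence no impossibility proof can rest on (A1), (A2) and smoothness in the parameters alone.

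The losses of Theorem~\ref{thm:existence} are not meant for training. They have a separate narrow well for each rational frequency vector, the constants in the construction are very large, and we do not control the quality of the prediction on small samples. The theorem also exposes a weakness of Definition~\ref{def:appropriate}. For $K\ge4$, an appropriate loss can report a variance that is too large or too small by a power of $N$, at the designer's choice.

The negative results carry over to learning with instances whenever the marginal distribution may be concentrated on one instance and the prediction there is unconstrained. We claim the positive result only in the setting of Definition~\ref{def:appropriate}.

\section{Conclusion}

Appropriate level-2 losses exist, but no real-valued one is lower semicontinuous at all Dirac measures. The losses constructed here recover the sample size from the denominators of the observed frequencies. They attain every rate $N^{-\gamma}$ with $\gamma<(K-1)/2$, and no appropriate loss attains any other polynomial rate. With two or three classes, a fixed loss therefore cannot combine monotonicity with the Bayesian rate. With more classes it can do so in expectation, but it still cannot match the posterior variance sample by sample. These results suggest giving the learner the sample size explicitly, for instance through a penalty that is applied once to the whole sample.

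\appendix

\section{List of Symbols}

\begin{center}
\begin{tabular}{l|l}
\hline
$K$, $d$ & number of classes, and $d=K-1$\\
$\Delta$, $\Din$, $\DQ$ & the simplex, its interior, its rational points\\
$\hth_N$, $q(x)$ & empirical frequencies, least common denominator of $x$\\
$Q_x$, $Q^{(N)}$ & minimiser at frequencies $x$, and $Q^{(N)}=Q_{\hth_N}$\\
$B_Nf(\theta)$ & the Bernstein polynomial $\E_\theta f(\hth_N)$\\
$\Pi(x)$ & the product $x_1\cdots x_K$\\
$\mu(n)$, $\tau(n)$ & M\"obius function, number of divisors\\
$[\,\cdot\,]$, $\one$ & indicator of a condition, all-ones vector\\
\hline
\end{tabular}
\end{center}

\section{Prescribing Dirichlet Minimisers}

Any statistic of a distribution can be obtained by first eliciting the distribution with a proper scoring rule \citep[see][]{frongillo15}. We need a smooth version of this observation. Call a map $\alpha:\DQ\to(0,\infty)^K$ \emph{locally finite} if each compact subset of $(0,\infty)^K$ contains $\alpha(x)$ for only finitely many $x$.

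\begin{lemma}\label{lem:loss}
Let $x\mapsto\alpha(x)$ be injective and locally finite. Then there is a level-2 loss with values in $[0,3]$, which is $C^\infty$ in the Dirichlet parameter, such that $\dir(\alpha(x))$ is the unique minimiser of $R(\cdot,x)$ for each $x\in\DQ$.
\end{lemma}

\begin{proof}
Choose a locally finite family of pairwise disjoint closed balls in $(0,\infty)^K$ centred at the points $\alpha(x)$. Let $\omega_x$ be a smooth function with values in $[0,1]$ that is supported in the ball around $\alpha(x)$ and equals $1$ exactly at its centre. Put
\[
L_2(\dir(\alpha),y_k)=3-\sum_{x\in\DQ}\omega_x(\alpha)\big(3-\|x-\mathbf e_k\|_2^2\big),
\]
and $L_2(Q,y_k)=3$ if $Q$ is not Dirichlet. Then
\[
R(\dir(\alpha),z)=3-\sum_{x\in\DQ}\omega_x(\alpha)\big(2+\|z\|_2^2-\|x-z\|_2^2\big).
\]
At most one summand is non-zero. The bracket is positive and has its unique maximum at $x=z$. So for $z\in\DQ$ the unique minimiser is $\dir(\alpha(z))$.
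\end{proof}

\section{Proof of Theorem \ref{thm:lsc}}\label{app:lsc}

We use the standard closed-graph argument for minimisers. Let $R_*(\theta)=\inf_QR(Q,\theta)$. On $\Din$, the infimum can be restricted to those $Q$ whose losses are all finite. Hence $R_*$ is an infimum of continuous functions there, so it is finite and upper semicontinuous on $\Din$. For a real-valued loss, the same holds on all of $\Delta$.

Let $D$ be the set of $\theta\in\Delta$ such that $(\theta,\delta_\theta)$ lies in the closure of $\{(x,Q_x):x\in\DQ\}$. This set is closed. It contains every $\theta^*$ at which (A2) holds, because then $(\hth_N,Q^{(N)})\to(\theta^*,\delta_{\theta^*})$ in probability.

Let $\theta\in D$, and take $x_i\to\theta$ with $Q_{x_i}\to\delta_\theta$. If the loss is lower semicontinuous at $\delta_\theta$ and $R_*$ is upper semicontinuous at $\theta$, then
\[
R(\delta_\theta,\theta)\le\liminf_iR(Q_{x_i},x_i)=\liminf_iR_*(x_i)\le R_*(\theta).
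\]
This proves (a). Under the assumptions of (b) we have $D=\Delta$, so $x\mapsto\delta_x$ is a choice of minimisers. For this choice $\cU_N=0$ for all $N$, which violates (A1). \qed

\section{Proof of Theorem \ref{thm:barrier}}\label{app:barrier}

Put $u(x)=U(Q_x)$, a bounded non-negative function. We identify points of $\Delta$ with their first $d$ coordinates, and write $|\cdot|$ for the Euclidean norm. Let $W\subset\Din$ be compact. By Stirling's formula, uniformly in $\theta\in W$ and $x\in W\cap N^{-1}\Z^d$,
\begin{equation}\label{eq:stirling}
N^{d/2}\,\PP_\theta(\hth_N=x)=(2\pi)^{-d/2}\,\Pi(x)^{-1/2}\exp\big(-N\KL(x,\theta)+O(1/N)\big).
\end{equation}
Moreover, $\KL(x,\theta)$ lies between two positive multiples of $|x-\theta|^2$ on $W$.

For $x\in S_0$ and $q=q(x)$, monotonicity gives
\[
B_Nu(x)\ge B_{qN}u(x)\ge u(x)\,\PP_x(\hth_{qN}=x).
\]
Together with \eqref{eq:stirling}, this proves (a).

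For (b), note that the sets $\{\theta\in S:N^{d/2}B_Nu(\theta)\le C\text{ for all }N\}$ are closed in the locally compact space $S$. By Baire's theorem, it suffices to show that each has empty interior in $S$. Suppose not. Then there are a point $r\in S_0$, a closed ball $W\subset\Din$ centred at $r$, and a constant $C$ such that
\begin{equation}\label{eq:assume}
N^{d/2}B_Nu(\theta)\le C\qquad\text{for all }N\text{ and all }\theta\in S\cap W.
\end{equation}
Let $q=q(r)$. Since $r$ is interior, $q\ge2$. We shall magnify the neighbourhood of $r$ by $\sqrt N$, and show that multiplying the sample size by $q$ increases the limiting mass at $r$ by at least $u(r)$.

\paragraph{Step 1: Rescaling.}
Define measures on $\mathbb R^d$ and, for large $N$, functions on the unit ball by
\[
\nu_N=\sum_{x\in W\cap N^{-1}\Z^d}u(x)\,\delta_{\sqrt N(x-r)},
\qquad
F_N(z)=N^{d/2}B_Nu\big(r+z/\sqrt N\big).
\]
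If a ball of radius one has positive $\nu_N$-mass, it contains an atom that comes from some $x_0\in S\cap W$. All its other atoms come from points within $2/\sqrt N$ of $x_0$. Applying \eqref{eq:stirling} and \eqref{eq:assume} at $\theta=x_0$, we find a constant $C'$ with
\begin{equation}\label{eq:mass}
\nu_N(B)\le C'\qquad\text{for all }N\text{ and all balls }B\text{ of radius one.}
\end{equation}
In particular, every sequence of these measures has a vaguely convergent subsequence, and the atoms of any limit have mass at most $C'$.

Let $G$ be the centred Gaussian density with covariance $\Sigma=(r_k[k=l]-r_kr_l)_{k,l\le d}$. By Hoeffding's inequality, frequencies outside $W$ contribute an exponentially small amount to $F_N(z)$. By \eqref{eq:stirling}, an atom of $\nu_N$ at $w$ enters $F_N(z)$ with a weight that is at most $C_1\exp(-c_1|z-w|^2)$, and that equals $G(z-w)+o(1)$ uniformly for bounded $w$. With \eqref{eq:mass}, this shows that the $F_N$ are uniformly bounded, and that for $N_i\to\infty$,
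\begin{equation}\label{eq:limit}
\nu_{N_i}\to\nu\text{ vaguely}\quad\Longrightarrow\quad F_{N_i}\to G*\nu\text{ uniformly on }|z|\le1.
\end{equation}
The restriction of $G*\nu$ to the unit ball determines $\nu$. Indeed,
\[
(G*\nu)(z)=\frac{G(z)}{G(0)}\int\exp\big(z^\top\Sigma^{-1}w\big)\,G(w)\,\nu(dw),
\]
and a finite measure is determined by its moment generating function near the origin.

\paragraph{Step 2: Nearby sample sizes have the same limit.}
For large $N$, let
\[
I(N)=\int_{|\theta-r|\le N^{-1/2}}B_Nu(\theta)\,d\theta=N^{-d}\int_{|z|\le1}F_N(z)\,dz.
\]
This sequence is non-increasing and is $O(N^{-d})$. By Helly's selection theorem, there are $T_i\to\infty$ and a non-increasing function $H$ such that $T_i^dI(\lceil sT_i\rceil)\to H(s)$ for all $s>1$.

Let $s>1$ be a continuity point of $H$. Suppose that $N_i/T_i\to s$ and $N_i'/T_i\to s$, and that $\nu_{N_i}\to\nu$ and $\nu_{N_i'}\to\nu'$. We claim that $\nu=\nu'$. By symmetry and passing to a subsequence, we may assume $N_i\le N_i'$. Monotonicity gives
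\[
F_{N_i'}(z)\le(N_i'/N_i)^{d/2}\,F_{N_i}\big(z\sqrt{N_i/N_i'}\big),
\]
so $G*\nu'\le G*\nu$ on the unit ball by \eqref{eq:limit}. Since $I$ is monotone and $H$ is continuous at $s$, both functions have integral $s^dH(s)$ over this ball. They are continuous, so they agree on it, and the claim follows from Step~1.

\paragraph{Step 3: The atom at the origin grows.}
As $H$ has at most countably many discontinuities, we can choose $t>1$ such that $H$ is continuous at $q^kt$ for all $k\ge0$. Choose integers $N_{k,i}\equiv1\pmod q$ with $N_{k,i}/T_i\to q^kt$. After passing to a diagonal subsequence, we have, for every $k$,
\[
\nu_{N_{k,i}}\to\nu^{k}\qquad\text{and}\qquad\nu_{qN_{k,i}}\to\tilde\nu^{k}.
\]
By Step~2, $\tilde\nu^{k}=\nu^{k+1}$.

If $N\equiv1\pmod q$, then the lattice $(qN)^{-1}\Z^d$ contains both the lattice $N^{-1}\Z^d$ and the point $r$, and $r\notin N^{-1}\Z^d$. Hence $\nu_{qN}$ dominates the sum of $u(r)\delta_0$ and the image of $\nu_N$ under $w\mapsto\sqrt q\,w$. This inequality between measures passes to vague limits, so
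\[
\nu^{k+1}(\{0\})=\tilde\nu^{k}(\{0\})\ge\nu^{k}(\{0\})+u(r).
\]
Thus $k\,u(r)\le\nu^k(\{0\})\le C'$ for all $k$, which contradicts $u(r)>0$. \qed

\section{Proof of Theorem \ref{thm:existence}}\label{app:existence}

Most of the work lies in the following statement about Bernstein polynomials.

\begin{proposition}\label{prop:u}
Let $0<\gamma<d/2$. There is a bounded function $u:\DQ\to(0,\infty)$ such that
\begin{itemize}
\item[(i)] $B_Nu>B_{N+1}u$ on $\Din$ for all $N\ge1$;
\item[(ii)] $B_Nu(\theta)\asymp N^{-\gamma}$ for every $\theta\in\Din$;
\item[(iii)] for every compact $W\subset\Din$ and every $\varepsilon>0$, only finitely many $x\in W\cap\DQ$ have $u(x)>\varepsilon$.
\end{itemize}
\end{proposition}

We shall construct convex functions $t_1\ge t_2\ge\cdots$ of order $N^{-\gamma}$ in the interior, and a single function $u$ that differs from $t_N$, at the frequency vectors possible for sample size $N$, essentially only by rapid oscillations. The operator $B_N$ averages these out.

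Fix $\beta\in(1/2,1)$ and $\gamma'$ with $\gamma<\gamma'<d(1-\beta)$. This is possible because $\gamma<d/2$. A quantity is called \emph{negligible} if it is $O(N^{-A})$ for every $A$, with constants that depend only on $A$ and the fixed choices of the construction. In this appendix, $|m|$ is the maximum norm of $m\in\Z^d$.

\subsection{Removing Slow Oscillations}

Let $\Gamma_N=(N^{-1}\Z/\Z)^d$, and let $\Gamma_n^*$ be the set of elements of $(\mathbb Q/\Z)^d$ of order exactly $n$. Then $\Gamma_N$ is the disjoint union of the $\Gamma_n^*$ with $n\mid N$. A point $x\in\Din\cap\DQ$ is identified with $(x_1,\ldots,x_d)\bmod1$, which has order $q(x)$. For $m\in\Z^d$, put $\chi_m(x)=\exp(2\pi i\,m\cdot x)$.

Jordan's totient is
\[
J_s(n)=\sum_{k\mid n}\mu(n/k)\,k^s=n^s\prod_{p\mid n}(1-p^{-s}).
\]
It satisfies $\sum_{n\mid N}J_s(n)=N^s$ and $\#\Gamma_n^*=J_d(n)$. The classical bound $\tau(n)=n^{o(1)}$ implies $J_s(n)=n^{s+o(1)}$ for fixed $s>0$. We can therefore fix $N_0\ge1$ such that
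\begin{equation}\label{eq:N0}
4\,\tau(n)^3(6n^\beta)^d\le n^{-\gamma'}J_d(n)<J_{d-\gamma}(n)\qquad\text{for all }n>N_0.
\end{equation}

\begin{lemma}\label{lem:fourier}
Let $v(1),v(2),\ldots$ be real numbers, and put
\[
V(n)=\max_{k\le n}|v(k)|,\qquad g(N)=N^{-d}\sum_{n\mid N}J_d(n)\,v(n).
\]
There is a function $w:(\mathbb Q/\Z)^d\to\mathbb R$ such that
\begin{itemize}
\item[(a)] $|w(x)-v(n)|\le[n>N_0]\,n^{-\gamma'}V(n)$ for all $x\in\Gamma_n^*$;
\item[(b)] $\sum_{x\in\Gamma_N}\big(w(x)-g(N)\big)\chi_m(x)=0$ whenever $N>N_0$ and $|m|\le N^\beta$.
\end{itemize}
\end{lemma}

\begin{proof}
By M\"obius inversion, the $d$-dimensional Ramanujan sums are
\[
c_n(m):=\sum_{x\in\Gamma_n^*}\chi_m(x)=\sum_{k\mid n}\mu(n/k)\,k^d\,[m\in k\Z^d].
\]
For $M>0$, at most $(3M/k)^d$ non-zero vectors $m\in k\Z^d$ satisfy $|m|\le M$. Hence
\begin{equation}\label{eq:ramanujan}
c_n(0)=J_d(n),\qquad\sum_{0<|m|\le M}|c_n(m)|\le\tau(n)(3M)^d.
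\end{equation}

Let $M_n=n^\beta$ for $n>N_0$, and $M_n=0$ otherwise. On $\Gamma_n^*$ we set
\[
w=\sum_{|l|\le M_n}f_n(l)\,\chi_{-l},\qquad f_n(l)=v(n)[l=0]+\xi_n(l),
\]
with corrections $\xi_n$ to be chosen. Define
\begin{equation}\label{eq:sigma}
\begin{split}
\sigma_n(m)&=\sum_{x\in\Gamma_n}w(x)\chi_m(x)-n^dg(n)[m=0]\\
&=\sum_{k\mid n}\sum_{|l|\le M_k}f_k(l)\,c_k(m-l)-n^dg(n)[m=0].
\end{split}
\end{equation}
We choose the $\xi_n$ inductively so that
\begin{equation}\label{eq:induction}
\|\xi_n\|_1\le n^{-\gamma'}V(n)\qquad\text{and}\qquad\sigma_n(m)=0\ \text{ for }|m|\le M_n.
\end{equation}
For $n\le N_0$, take $\xi_n=0$. Then \eqref{eq:induction} holds by the definition of $g$.

Let $N>N_0$, and assume \eqref{eq:induction} for all $n<N$. M\"obius inversion of \eqref{eq:sigma} gives
\[
\sum_{n\mid N}\mu(N/n)\,\sigma_n(m)=v(N)\,c_N(m)[m\ne0]+\sum_{|l|\le M_N}c_N(m-l)\,\xi_N(l).
\]
So the conditions $\sigma_N(m)=0$ for $|m|\le M_N$ form the square linear system
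\begin{equation}\label{eq:system}
\sum_{|l|\le M_N}c_N(m-l)\,\xi_N(l)=b(m),\qquad|m|\le M_N,
\end{equation}
where
\[
b(m)=-v(N)\,c_N(m)[m\ne0]+\sum_{n\mid N,\ n<N}\mu(N/n)\,\sigma_n(m).
\]
Let $n$ be a proper divisor of $N$. Then $\sigma_n(m)$ vanishes unless $|m|>M_n$. In that case every $m-l$ in \eqref{eq:sigma} is non-zero, because $M_k\le M_n$. Using \eqref{eq:ramanujan} with $M=2M_N$, and $\|f_k\|_1\le2V(N)$, we get
\[
\sum_{|m|\le M_N}|\sigma_n(m)|\le\sum_{k\mid n}\|f_k\|_1\,\tau(k)(6M_N)^d\le2V(N)\,\tau(N)^2(6N^\beta)^d.
\]
The first term of $b$ obeys the same bound, and there are $\tau(N)-1$ proper divisors. By \eqref{eq:N0},
\[
\|b\|_1\le2V(N)\,\tau(N)^3(6N^\beta)^d\le\tfrac12N^{-\gamma'}J_d(N)V(N).
\]
The matrix in \eqref{eq:system} has diagonal entries $J_d(N)$. By \eqref{eq:ramanujan} and \eqref{eq:N0}, the other entries of each column have absolute sum at most $J_d(N)/2$. So the matrix is invertible, and its inverse has norm at most $2/J_d(N)$ on $\ell^1$. The solution of \eqref{eq:system} therefore satisfies \eqref{eq:induction}.

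This gives (a). It also gives (b), because $\sum_{x\in\Gamma_N}\chi_m(x)=0$ for $0<|m|<N$. Both properties are preserved if $w$ is replaced by its real part.
\end{proof}

\subsection{Positive Weights with Delayed Decay}

Near the boundary of the simplex, $B_N$ averages over shorter distances and need not remove the remaining oscillations. There we use weights that stay very close to $1$ for a long time before they decay.

Let $\kappa=1-\gamma/d$, and let $Z_N$ be a Poisson variable with mean $d\log N$. For $j\ge1$, put
\[
g_j(N)=\E\,\kappa^{(Z_N-2^j)_+}.
\]
These numbers are non-increasing in $N$. They are non-decreasing in $j$, with limit $1$. Since $\E\kappa^{Z_N}=N^{-\gamma}$, we have
\begin{equation}\label{eq:g}
N^{-\gamma}\le g_j(N)\le\kappa^{-2^j}N^{-\gamma},\qquad0\le1-g_j(N)\le\PP(Z_N>2^j).
\end{equation}

\begin{lemma}\label{lem:weights}
For each $j\ge1$, there is a function $w_j:(\mathbb Q/\Z)^d\to(0,2]$ such that
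\begin{itemize}
\item[(a)] $w_j(x)\to0$ as the order of $x$ tends to infinity;
\item[(b)] $\sum_{x\in\Gamma_N}(w_j(x)-g_j(N))\chi_m(x)=0$ whenever $N>N_0$ and $|m|\le N^\beta$;
\item[(c)] $|w_j-g_j(N)|\le3N^d\,\PP(Z_N>2^j)$ on $\Gamma_N$.
\end{itemize}
\end{lemma}

\begin{proof}
Expand $J_s(n)=\sum_{k\ge0}\Lambda_k(n)s^k/k!$. The coefficients are the generalised von Mangoldt functions. They are non-negative, because $J_s(n)$ is the product of $p^{(a-1)s}(p^s-1)$ over the prime powers $p^a$ exactly dividing $n$, and each factor has non-negative Taylor coefficients in $s$. Also $\sum_{n\mid N}\Lambda_k(n)=(\log N)^k$. Hence the numbers
\[
v_j(n)=\frac1{J_d(n)}\sum_{k\ge0}\kappa^{(k-2^j)_+}\,\Lambda_k(n)\,\frac{d^k}{k!}
\]
satisfy $\sum_{n\mid N}J_d(n)v_j(n)=N^dg_j(N)$. As $\kappa d=d-\gamma$, they also satisfy
\begin{equation}\label{eq:v}
\frac{J_{d-\gamma}(n)}{J_d(n)}\le v_j(n)\le\min\Big\{1,\ \kappa^{-2^j}\frac{J_{d-\gamma}(n)}{J_d(n)}\Big\}.
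\end{equation}
Apply Lemma~\ref{lem:fourier} to $v=1-v_j$, for which $g=1-g_j$ and $V\le1$. Call the resulting function $\tilde w_j$, and put $w_j=1-\tilde w_j$. Then (b) holds. On $\Gamma_n^*$ we have $|w_j-v_j(n)|\le[n>N_0]\,n^{-\gamma'}$. By \eqref{eq:v} and \eqref{eq:N0}, this gives $0<w_j\le2$ and (a).

Finally, all terms of $\sum_{k\mid n}J_d(k)(1-v_j(k))=n^d(1-g_j(n))$ are non-negative, so $1-v_j(n)\le n^d(1-g_j(n))$. Thus $|\tilde w_j|\le2V(N)\le2N^d(1-g_j(N))$ on $\Gamma_N$. Now (c) follows from \eqref{eq:g}.
\end{proof}

\subsection{Convex Profiles}

Let $\psi:[0,\infty)\to[0,1]$ be smooth, convex and non-increasing, with $\psi(t)=1-t$ for $t\le1/2$ and $\psi(t)=0$ for $t\ge3/2$. Such a function is obtained by convolving $(1-t)_+$ with a symmetric mollifier. The function $\rho=\frac14\Pi^{1/K}$ is concave on $\Delta$, vanishes exactly on the boundary, and is at most $1/8$. For $j\ge1$, put
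\[
\phi_j=(1-2^{-j})\,\psi(2^{j+1}\rho)+\sum_{i>j}2^{-i}\,\psi(4^i\rho),\qquad a_j=\phi_j-\phi_{j+1}.
\]

\begin{lemma}\label{lem:profiles}
These functions have the following properties.
\begin{itemize}
\item[(a)] Each $\phi_j$ is convex, takes values in $[0,1]$, equals $1$ on the boundary, and vanishes where $\rho\ge2^{-j}$.
\item[(b)] $\phi_1\ge1/4$, and $\phi_1+\Pi/(2K)$ is convex.
\item[(c)] Each $a_j$ is non-negative and smooth. On its support, all coordinates are at least $8^{-Kj}$. For every $s$ there is a constant $C_s$ such that its derivatives of order at most $s$ are bounded by $C_s^{\,j}$.
\end{itemize}
In particular, $\sum_ja_j=\phi_1$ on $\Din$, and only finitely many terms are non-zero on any compact subset of $\Din$.
\end{lemma}

\begin{proof}
A convex non-increasing function of a concave function is convex. The rest of (a) is immediate.

The first term of $\phi_1$ is $(1-t)/2$ with $t=\Pi^{1/K}\le1/2$. The function $(1-t)/2+t^K/(2K)$ is convex and non-increasing on $[0,1]$. This proves (b).

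For (c), write
\[
a_j=(1-2^{-j})\,\psi(2^{j+1}\rho)+2^{-j-1}\psi(4^{j+1}\rho)-(1-2^{-j-1})\,\psi(2^{j+2}\rho).
\]
The first two weights add up to the third, and
\[
(1-2^{-j})\,2^{j+1}+2^{-j-1}4^{j+1}=(1-2^{-j-1})\,2^{j+2}.
\]
So $a_j\ge0$ by convexity of $\psi$. Moreover, $a_j=0$ where $4^{j+1}\rho\le1/2$, since $\psi$ is then affine on an interval containing all three arguments. On the support of $a_j$ we therefore have $\min_kx_k\ge\Pi(x)\ge(2\cdot4^j)^{-K}\ge8^{-Kj}$. The bound on the derivatives follows from the chain rule.
\end{proof}

With $g_0=0$, we now define
\[
t_N=\sum_{j\ge1}\big(g_j(N)-g_{j-1}(N)\big)\phi_j,
\qquad
u_0=\begin{cases}\sum_{j\ge1}a_jw_j&\text{on }\DQ\cap\Din,\\1&\text{on }\DQ\setminus\Din.\end{cases}
\]
Then $0<u_0\le2$. The function $t_N$ is a convex combination of the $\phi_j$, so it equals $1$ on the boundary. On $\Din$, summation by parts gives $t_N=\sum_jg_j(N)a_j$. It follows that $t_N\ge t_{N+1}$, and that
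\begin{equation}\label{eq:difference}
u_0-t_N=\sum_{j\ge1}a_j\,\big(w_j-g_j(N)\big)
\end{equation}
on $\DQ$, where both sides are zero on the boundary.

\subsection{Averaging out the Oscillations}

Let $n=N\hth_N$ be the vector of counts. For $N\ge K$, let $n'$ be the vector of counts of a sample of size $N-K$. The formula for multinomial probabilities shows that, for any function $f$,
\begin{equation}\label{eq:sizebias}
\E_\theta\big(n_1\cdots n_K\,f(n)\big)=N(N-1)\cdots(N-K+1)\,\Pi(\theta)\,\E_\theta f(n'+\one).
\end{equation}
In particular,
\begin{equation}\label{eq:interior}
\PP_\theta(\hth_N\in\Din)\le N^K\Pi(\theta),\qquad B_N\Pi=\Pi\cdot\prod_{i=1}^{K-1}(1-i/N).
\end{equation}
Both statements in \eqref{eq:interior} also hold trivially for $N<K$.

\begin{lemma}\label{lem:average}
There is a negligible sequence $\varepsilon_N$ such that $|B_N(u_0-t_N)(\theta)|\le\varepsilon_N\Pi(\theta)$ for all $\theta\in\Din$ and all sufficiently large $N$, with a threshold independent of $\theta$.
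\end{lemma}

\begin{proof}
First consider the terms of \eqref{eq:difference} with $2^j>\log^2N$. By Markov's inequality applied to $\exp(Z_N)$,
\[
\PP(Z_N>2^j)\le N^{2d}\exp(-\log^2N),
\]
which is negligible. By Lemma~\ref{lem:weights}(c), the bound $\sum_ja_j\le1$ and \eqref{eq:interior}, these terms together contribute a negligible multiple of $\Pi(\theta)$.

There are $O(\log\log N)$ remaining indices $j$. It suffices to bound, uniformly over these,
\[
E_j=B_N\big(a_j(w_j-g_j(N))\big)(\theta).
\]
We have $|w_j-g_j(N)|\le2$. On the support of $a_j$, all coordinates are at least $\eta=(\log N)^{-6K}$. Put $\zeta=(2\beta-1)/4>0$.

\emph{Case 1: $\theta_k<N^{-\zeta}$ for some $k$.} By \eqref{eq:sizebias} and Hoeffding's inequality, for large $N$,
\[
|E_j|\le2N^K\Pi(\theta)\,\PP_\theta(n_k'+1\ge N\eta)\le2N^K\Pi(\theta)\exp(-N\eta^2/2).
\]
This is a negligible multiple of $\Pi(\theta)$.

\emph{Case 2: $\theta_k\ge N^{-\zeta}$ for all $k$.} Now $\Pi(\theta)\ge N^{-K}$, so it suffices to show that $E_j$ is negligible. By Lemma~\ref{lem:weights}(b), the Fourier expansion on $\Gamma_N$ has the form
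\[
w_j-g_j(N)=\sum_mb_m\chi_m,
\]
with at most $N^d$ terms, each of which satisfies $N^\beta<|m|\le N/2$ and $|b_m|\le2$.

As a function of $(x_1,\ldots,x_d)$, the function $a_j$ has compact support in $(0,1)^d$. It thus extends to a smooth periodic function $\sum_{l\in\Z^d}\hat a_j(l)\chi_l$, which agrees with $a_j$ on the closed simplex. Therefore
\begin{equation}\label{eq:Ej}
E_j=\sum_mb_m\sum_{l\in\Z^d}\hat a_j(l)\,\E_\theta\,\chi_{m+l}(\hth_N).
\end{equation}
By Lemma~\ref{lem:profiles}(c), $|\hat a_j(l)|\le C_s^{\,j}|l|^{-s}$ for $l\ne0$ and every $s$. Here $C_s^{\,j}$ is at most a power of $\log N$ that depends only on $s$. So the terms of \eqref{eq:Ej} with $|l|>N^\beta/2$ have a negligible sum.

There are $O(N^{2d})$ other terms, and in each of them $|\hat a_j(l)|\le1$. For such a term put $h=m+l$ and $h_K=0$. For some $k\le d$, the distance from $h_k/N$ to the nearest integer is at least $N^{\beta-1}/2$. Hence $|\sin(\pi h_k/N)|\ge N^{\beta-1}$, and
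\begin{align*}
|\E_\theta\,\chi_h(\hth_N)|^2
&=\Big(1-4\sum_{1\le a<b\le K}\theta_a\theta_b\sin^2\frac{\pi(h_a-h_b)}N\Big)^N\\
&\le\exp\big(-4N\theta_k\theta_KN^{2\beta-2}\big)\le\exp\big(-4N^{2\zeta}\big).
\end{align*}
So these terms have a negligible sum as well.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:u}]
If $f$ is convex, then $B_Nf\ge B_{N+1}f$. This follows from Jensen's inequality, since $\hth_{N+1}$ is the average of its $N+1$ leave-one-out versions. By Lemma~\ref{lem:profiles}, the function $t_N+g_1(N)\Pi/(2K)$ is convex. Using $t_N\ge t_{N+1}$, \eqref{eq:g} and \eqref{eq:interior}, we find a constant $c>0$ such that, for large $N$,
\[
B_Nt_N-B_{N+1}t_{N+1}\ge(B_N-B_{N+1})t_N\ge\frac{g_1(N)}{2K}(B_{N+1}-B_N)\Pi\ge cN^{-\gamma-2}\,\Pi.
\]
This margin exceeds the negligible errors in Lemma~\ref{lem:average}. So there is an $N_1$ such that $B_Nu_0\ge B_{N+1}u_0$ on $\Din$ for all $N\ge N_1$.

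It remains to correct the first steps. The function $u_0-1$ vanishes on the boundary and is bounded by $1$ in absolute value. By \eqref{eq:interior},
\[
B_Nu_0-B_{N+1}u_0\ge-2N_1^K\,\Pi\qquad\text{for }N<N_1.
\]
Let $A=3N_1^KK^{N_1}$, and define $u(x)=u_0(x)+A\,[x\text{ is a vertex}]$. The new term contributes
\[
A\sum_k\theta_k^N(1-\theta_k)\ge AK^{-N}\Pi(\theta)>0
\]
to $B_Nu(\theta)-B_{N+1}u(\theta)$, where the inequality follows by keeping only a largest coordinate. This proves (i) for all $N\ge1$.

On a compact neighbourhood $W\subset\Din$ of $\theta$, Lemma~\ref{lem:profiles} and \eqref{eq:g} give $N^{-\gamma}/4\le t_N\le C_WN^{-\gamma}$. The probability of $\hth_N\notin W$ is exponentially small. Hence (ii) follows from Lemma~\ref{lem:average} and the positivity of $u$. Finally, on a compact subset of $\Din$ only finitely many $a_j$ are non-zero, so (iii) follows from Lemma~\ref{lem:weights}(a).
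\end{proof}

\subsection{Construction of the Loss}

Let $\theta_{uni}=\one/K$. As $s\to0$, the distribution $\dir(s\,\theta_{uni})$ converges to the uniform distribution on the vertices, which is not a Dirac measure. Hence
\[
U_0=\inf_{0<s\le1}U(\dir(s\,\theta_{uni}))>0.
\]
Multiply the function $u$ of Proposition~\ref{prop:u} by a positive constant so that $u<U_0$. We now choose parameters $\alpha(x)$ such that
\begin{equation}\label{eq:match}
U\big(\dir(\alpha(x))\big)=u(x)\qquad\text{for all }x\in\DQ.
\end{equation}

Call $x$ \emph{regular} if $x\in\Din$ and $u(x)\le U(\dir(2x))$. Since $\dir(cx)\to\delta_x$ as $c\to\infty$, the intermediate value theorem gives a number $c(x)\ge2$ such that $\alpha(x)=c(x)x$ satisfies \eqref{eq:match}.

Enumerate the remaining points as $x^{(1)},x^{(2)},\ldots$. For $x^{(i)}$, let $z$ move along the segment from $\theta_{uni}$ towards the vertex of a most frequent class. Then $U(\dir(z/i))$ starts at a value of at least $U_0$. It tends to zero, because the mean of $\dir(z/i)$ approaches a vertex. So \eqref{eq:match} holds with $\alpha(x^{(i)})=z/i$ for some $z\in\Din$.

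The map $\alpha$ is injective. Indeed, for regular $x$ the coordinates of $\alpha(x)$ sum to at least $2$ and its direction determines $x$, whereas the coordinates of $\alpha(x^{(i)})$ sum to $1/i$.

Let $W\subset\Din$ be compact and $C\ge2$. The continuous function $U(\dir(cx))$ has a positive minimum over $x\in W$ and $c\in[2,C]$. By Proposition~\ref{prop:u}(iii),
\begin{equation}\label{eq:cofinite}
\text{all but finitely many }x\in W\cap\DQ\text{ are regular and have }c(x)>C.
\end{equation}
Together with $\|\alpha(x^{(i)})\|_1=1/i$, this shows that $\alpha$ is locally finite. Lemma~\ref{lem:loss} now provides a loss with properties (a) and (b) of the theorem. By \eqref{eq:match} we have $\cU_N=B_Nu$, which gives (c) and (A1).

To check (A2), let $\theta^*\in\Din$ and let $W\subset\Din$ be a compact neighbourhood of it. The probability that $\hth_N$ lies in $W$ tends to one, and the probability that it equals any fixed point tends to zero. By \eqref{eq:cofinite}, with probability tending to one, $Q^{(N)}$ has mean $\hth_N$ and variance at most $1/(C+1)$. As $C$ is arbitrary, $Q^{(N)}\to\delta_{\theta^*}$ in probability. \qed

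\section{Proof of Theorem \ref{thm:samples}}\label{app:samples}

Let $D_N=\Delta\cap N^{-1}\Z^K$ and $x\in D_N$. Under $\PP_x$, the point $x$ is a mode of $\hth_N$, because for every integer $n\ge0$ the sequence $n^k/k!$ is maximal at $k=n$. Conditioning on the first half of a sample of size $2N$ therefore gives $\PP_x(\hth_{2N}=x)\le\PP_x(\hth_N=x)$. Since
\[
\PP_{\theta^*}(\hth_M=x)=\PP_x(\hth_M=x)\exp\big(-M\KL(x,\theta^*)\big),
\]
it follows that
\begin{equation}\label{eq:double}
\PP_{\theta^*}(\hth_{2N}=x)\le\PP_{\theta^*}(\hth_N=x).
\end{equation}
The event $\hth_{2N}\in D_N$ says that all counts are even. Its probability is
\[
2^{-K}\sum_{s\in\{-1,1\}^K}(s\cdot\theta^*)^{2N}\ge2^{1-K}.
\]
For each $x$, at least one of the numbers $N^\gamma U(Q_x)/c$ and $(2N)^\gamma U(Q_x)/c$ lies outside $(2^{-\gamma/2},2^{\gamma/2})$. Under the law of $\hth_{2N}$, the points of $D_N$ of the first kind have probability at most $p_N$, by \eqref{eq:double}. Those of the second kind have probability at most $p_{2N}$. Hence $2^{1-K}\le p_N+p_{2N}$. \qed

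\section{Differential Entropy}\label{app:entropy}

\citet{bengs22} suggest entropy as an example of $U$. With differential entropy there is no positivity constraint, and the existence question, without a prescribed rate, has a short answer.

\begin{proposition}
Let $U$ be differential entropy. There is a loss with properties (a) and (b) of Theorem~\ref{thm:existence} that satisfies (A1) and (A2) at every $\theta^*\in\Delta$ other than the vertices.
\end{proposition}

\begin{proof}
Put $b_1=0$ and $b_{N+1}=NK^Nb_N+1$. Let $h_0$ be the entropy of $\dir(\one)$. The entropy of $\dir(\one+cx)$ is continuous in $c\ge0$ and tends to $-\infty$ as $c\to\infty$. So we can choose $c(x)>0$ such that it equals $h_0-1-b_{q(x)}$. Entropy is bounded on compact sets of parameters, so $c(x)\to\infty$ as $q(x)\to\infty$. Thus $\alpha(x)=\one+c(x)x$ is injective and locally finite, and Lemma~\ref{lem:loss} applies.

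If $\theta^*$ is not a vertex, then $q(\hth_N)\to\infty$ in probability, which gives (A2). For (A1), let $p=\max_k\theta_k^*\in[1/K,1)$, attained at the class $y_k$. The vector $\hth_N$ has denominator $1$ unless some label differs from $y_k$. The vector $\hth_{N+1}$ has denominator $N+1$ if exactly one label differs from $y_k$. Hence
\[
\E\,b_{q(\hth_N)}\le b_NN(1-p)<b_{N+1}\,p^N(1-p)\le\E\,b_{q(\hth_{N+1})},
\]
and the expected entropy is strictly decreasing.
\end{proof}

\end{document}
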